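\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Error of Price-Type Gradient Estimators\\ for $q$-Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price's theorem expresses the gradient of a Gaussian expectation with respect to the covariance as an expected Hessian. Sklaviadis et al.\ (2026) extended it to bounded-support $q$-Gaussians and bounded the operator-norm error of a Monte Carlo estimator, with $S$ samples in dimension $D$, by a multiple of $\sqrt{\log D/S}$. We determine how far this rate can be improved. For isotropic distributions and losses with bounded Hessian, the smallest worst-case error of an adaptive randomized algorithm has order
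\[
\min\Bigl\{1,\ \frac{1}{\sqrt S}\Bigl(1+\frac{\log D}{\sqrt{\log(SD)}}\Bigr)\Bigr\},
\qquad S\le \exp(D^c),
\]
uniformly in $q\le 1$. The logarithm is therefore unavoidable exactly for polynomial budgets, and it disappears once $\log S$ has order $\log^2 D$. We also find the sharp dependence on the condition number of the scale matrix. The lower bound holds even when a query returns all derivatives up to any fixed order. It rests on an extension of Vyb\'iral's Schur product inequality from values to derivatives. The upper bound is attained by combining the Hessian estimator with a second estimator derived from a matrix-weighted Stein identity.
\end{abstract}

\section{Introduction}

Newton-like variational methods learn the scale matrix $\Sigma$ of a distribution $p$ on $\R^D$ by following the gradient of an expected loss $\E_p[f(x)]$ \cite{shen,blr}. For Gaussians, Price's theorem \cite{price} identifies this gradient with half the expected Hessian. For bounded-support $q$-Gaussians, Sklaviadis, M\"ollenhoff, Martins, Figueiredo, and Khan \cite{source} obtain
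\begin{equation}\label{eq:price}
\nabla_\Sigma\,\E_p[f(x)]=\frac{\E_p[s(x)]}{2D}\,\bar H(f),
\qquad \bar H(f):=\E_{p^\star}[\nabla^2 f(x)],
\end{equation}
where $s(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$ and $p^\star$ is the escort of $p$. The scalar factor is explicit, so the computational task is to estimate $\bar H(f)$.

When $\|\nabla^2f\|_\op\le1$, Proposition~1 of \cite{source} gives an estimator from $S$ samples with
\begin{equation}\label{eq:source}
\E\|\widehat H-\bar H(f)\|_\op\le C\Bigl(1+\frac{D}{2m+2}\Bigr)\sqrt{\frac{\log D}{S}},
\qquad m=\frac1{1-q}.
\end{equation}
The factor in parentheses, written $R^2/M$ there, comes from reweighting samples of $p$. Sampling from $p^\star$ removes it. The remaining rate $\sqrt{\log D/S}$ is the standard guarantee for an average of Hessians; see, for instance, \cite[Lemma~4]{arjevani}.

Separable losses show that a plain average does incur the logarithm. This says little about other estimators, since such losses are easily integrated one coordinate at a time. In general, an algorithm may choose its query points, use values and gradients as control variates, and exploit the fact that the integrand is a Hessian. Can it avoid the logarithm, and does bounded support help it to do so?

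We answer both questions by finding the minimax error up to constant factors (Theorem~\ref{thm:main}). For isotropic $\Sigma$, the factor $\log D$ must be replaced by $1+\log^2D/\log(SD)$. Thus no algorithm improves on Monte Carlo by more than a constant factor with polynomially many queries, while quasi-polynomially many queries remove the dimension from the rate. The constants do not depend on $q$, and the Gaussian case is included.

\section{Escort Distributions and the Query Model}\label{sec:model}

For $q<1$, the $q$-Gaussian density is $p\propto(R^2-s)_+^m$ and its escort is $p^\star\propto(R^2-s)_+^{m+1}$. For $q=1$, both are Gaussian. Let $V$ be the covariance of $p^\star$, which is a multiple of $\Sigma$. Under $p^\star$, the vector $z=V^{-1/2}(x-\mu)$ has law
\[
\nu(z)\propto(\rho-|z|^2)_+^{m+1},\qquad \rho=D+2m+4 .
\]
For $q=1$, we take $\nu=N(0,I)$ and $\rho=\infty$. Let $P_k$ be the orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most $k$. The next lemma collects standard facts in the form we need (the proof is in Appendix~\ref{app:facts}).

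\begin{lemma}\label{lem:facts}
The following hold for all $q\le1$. In (b) and (c), $u$ is $C^1$, and $u$ and $\nabla u$ grow at most polynomially on the support of $\nu$.
\begin{enumerate}
\item[(a)] Let $y$ consist of $d$ coordinates of $z\sim\nu$, and let $t$ be another coordinate. Then $y/|y|$ is uniform on the sphere and independent of $(t,|y|)$, and
\[
\E\cos t\ge\tfrac12,\qquad \Var(|y|^2)\le2d,\qquad \Pr(|y|^2\le d/16)\le2^{-d}.
\]
\item[(b)] Let $\tau(z)=(\rho I-zz^\top)/(\rho-1)$, with $\tau=I$ if $q=1$. Then $\E_\nu[z\,u]=\E_\nu[\tau\nabla u]$.
\item[(c)] For $k\ge0$, $\ \E_\nu(u-P_ku)^2\le\frac{2}{k+1}\E_\nu|\nabla u|^2$.
\item[(d)] Polynomials $\varphi$ of degree at most $k$ satisfy $\|\varphi\|_{L^4(\nu)}\le C^k\|\varphi\|_{L^2(\nu)}$, with $C$ universal.
\end{enumerate}
\end{lemma}

Let $\cF$ be the class of $f\in C^2(\R^D)$ with $\|\nabla^2f\|_\op\le1$ on the support of $p$. A \emph{query of order $r$} at $x\in\R^D$ returns $f(x),\nabla f(x),\dots,\nabla^rf(x)$. Unless stated otherwise, $r=2$. An algorithm knows $(\mu,\Sigma,q)$, makes at most $S$ queries, and outputs a matrix $\widehat H$. It may be adaptive, randomized, biased, and computationally unbounded. For $\kappa\ge1$, define
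\[
\cE_q(S,D,\kappa)=\sup_{\Sigma:\ \lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)}\ \inf_{\text{algorithms}}\ \sup_{f\in\cF}\ \E\|\widehat H-\bar H(f)\|_\op .
\]
Replacing $f$ by $\lambda^{-2}f(\mu+\lambda\,\cdot)$ preserves Hessian bounds. We therefore assume throughout that $\mu=0$ and $I\preceq V\preceq\kappa I$.

Lower bounds for randomized integration go back to Bakhvalov \cite{bakhvalov}, and logarithmic factors appear for outputs measured in the supremum norm \cite{heinrich}. In those results the dimension of the domain is fixed, so they do not detect a factor of $\log D$. The high-dimensional bounds of \cite{hnuw,vybiral,hknv} concern deterministic rules that use function values. Among these, the inequality of Vyb\'iral \cite{vybiral} is closest to our lower-bound argument. On the algorithmic side, Portier and Segers \cite{portier} analyze growing families of control variates for scalar integrals. Bandeira, Boedihardjo, and van Handel \cite{bbvh} show that the logarithm in matrix concentration disappears when the covariance operator of the entries is small, and we use the sharp form of this fact due to Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang \cite{fock}. The covariance operator of a bounded Hessian need not be small, so these results do not by themselves improve the rate in \eqref{eq:source}. We know of no earlier determination of $\cE_q$, even for Gaussians.

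\section{The Minimax Error of the Price Gradient}

The quantity that takes the place of $\log D$ is
\[
\Lambda=\Lambda(S,D,\kappa):=\log D\cdot\Bigl(1+\frac{\log S}{\kappa\log D}\Bigr)^{-1}.
\]
For $\kappa=1$ it equals $\log^2D/\log(SD)$.

\begin{theorem}[Minimax error]\label{thm:main}
There are universal constants $c,C,D_0>0$ such that, for all $D\ge D_0$, $q\le1$, $\kappa\ge1$, and $1\le S\le\exp(D^c)$,
\[
c\,\min\Bigl\{1,\sqrt{\frac{1+\Lambda}{S}}\Bigr\}
\ \le\ \cE_q(S,D,\kappa)\ \le\
C\,\min\Bigl\{1,\sqrt{\frac{1+\Lambda}{S}}\Bigr\}.
\]
The upper bound uses only nonadaptive queries in the support of $p$. The lower bound holds already for $C^\infty$ losses with $\|\nabla^2f\|_\op\le1$ on all of $\R^D$. For these losses it also holds for queries of any fixed order $r$, with $c$ and $D_0$ depending on $r$.
\end{theorem}

The theorem follows from Propositions~\ref{prop:upper}, \ref{prop:log}, and \ref{prop:floor} below, together with the observation that the output $\widehat H=0$ has error at most $1$. From here on, $c$ and $C$ denote positive constants that may change from line to line. They are universal, except in Proposition~\ref{prop:log} and its proof, where they may depend on $r$.

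\section{Matching Upper and Lower Bounds}

\subsection{An estimator that improves on Monte Carlo}

Write $H(z)=\nabla^2f(V^{1/2}z)$ and $g(z)=\nabla f(V^{1/2}z)-\nabla f(0)$, and let $\sym A=(A+A^\top)/2$. The matrix-weighted Stein identity in Lemma~\ref{lem:facts}(b) provides a second unbiased estimator,
\begin{equation}\label{eq:G}
G(z)=\sym\Bigl\{\bigl[(1-\rho^{-1})\,g(z)+\rho^{-1}H(z)V^{1/2}z\bigr]\,(V^{-1/2}z)^\top\Bigr\}.
\end{equation}
Its operator norm can be of order $D$. However, once its low-degree part is subtracted, it has small variance in every fixed matrix direction.

\begin{lemma}\label{lem:G}
For $f\in\cF$, we have $\E_\nu G=\bar H(f)$. For $1\le k\le D$ and every symmetric matrix $A$,
\[
\E_\nu\langle A,G-P_kG\rangle^2\le C\,\frac{\kappa}{k}\,\|A\|_F^2 ,
\]
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and $P_k$ acts entrywise.
\end{lemma}

Our algorithm spends half of its budget on learning $P_kG$ and the matrix directions in which $H$ has second moment above $\kappa/k$. With the other half it averages $G$, corrected by the learned polynomials, in those directions, and $H$ in all the others. The combination keeps the bounded matrix variance of $H$ and inherits the small directional variances in Lemma~\ref{lem:G}. The budget allows $k$ of order $\log S/\log D$.

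\begin{proposition}[Upper bound]\label{prop:upper}
Let $D\ge3$, $q\le1$, $I\preceq V\preceq\kappa I$, and $1\le S\le e^D$. There is an algorithm with at most $S$ nonadaptive queries in the support of $p$ such that $\E\|\widehat H-\bar H(f)\|_\op\le C\sqrt{(1+\Lambda)/S}$ for all $f\in\cF$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:upper}.

\subsection{Hiding a constant from derivative queries}

For the lower bound, we hide many independent constants on the diagonal of $\bar H(f)$, each beneath a random polynomial. We must show that $S$ queries locate such a constant only to within $1/\sqrt S$ times the size of the noise. Counting each partial derivative as a separate observation would lose a power of the dimension, which is far more than the logarithm at stake. The following lemma loses only a constant factor. For $u\in\R^{d+1}$, let
\[
\Phi(u)=u^{\otimes k},\qquad \Psi(u)=\Phi(u)^{\otimes L}.
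\]

\begin{lemma}[Interpolation with derivatives]\label{lem:jets}
Let $d,k,\ell\ge1$ and $L\ge\ell^2(d+2)^\ell$ be integers. For any unit vectors $u_1,\dots,u_S\in\R^{d+1}$, there are matrices $A$ and $B$ with
\[
\|A\|_F^2\le S,\qquad \|B\|_F^2\le S/L,
\]
such that the function $1-\Phi^\top A\Phi-\Psi^\top B\Psi$ on the unit sphere vanishes at every $u_s$, together with all of its derivatives of order at most $\ell$.
\end{lemma}

The matrix $A$ alone matches the values, and this part is a dual form of Vyb\'iral's inequality \cite[Corollary~2]{vybiral}. The new part is the correction $B$. Its bound has the right scale because a random polynomial of $L$ times the degree must be scaled by $L^{-1/2}$ to keep the same gradient size. The points need not be separated, so finite differences of derivatives are covered as well.

\begin{proposition}[The logarithmic term]\label{prop:log}
For every $r\ge2$ there are $c,D_0>0$ with the following property. Let $D\ge D_0$, $q\le1$, $\kappa\ge1$, and $1\le S\le\exp(D^c)$. There is a diagonal $V$ with $I\preceq V\preceq\kappa I$ for which every algorithm with $S$ queries of order $r$ has expected error at least $c\min\{1,\sqrt{\Lambda/S}\}$ on some $C^\infty$ function with $\sup_{\R^D}\|\nabla^2f\|_\op\le1$.
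\end{proposition}

Lemma~\ref{lem:jets} and Proposition~\ref{prop:log} are proved in Appendix~\ref{app:log}. When $\Lambda<1$, a different obstruction dominates, which is visible in a single row of $\bar H(f)$.

\begin{proposition}[The dimension-free term]\label{prop:floor}
There are universal $c,D_0>0$ with the following property. Let $D\ge D_0$, $q\le1$, $V=I$, and $1\le S\le\exp(c\sqrt D)$. Every algorithm with $S$ queries of arbitrary order has expected error at least $c/\sqrt S$ on some $C^\infty$ function with $\sup_{\R^D}\|\nabla^2f\|_\op\le1$.
\end{proposition}

The proof, in Appendix~\ref{app:floor}, applies Bakhvalov's random-sign method to bumps on spherical caps.

\section{Applications}

\paragraph{When the logarithm can be removed.}
Theorem~\ref{thm:main} locates both ends of the transition between the two rates.

\begin{corollary}
Let $D\to\infty$ with $\log D\le S\le\exp(D^c)$, where $q\le1$ and $\kappa\ge1$ may vary with $D$. Then $\cE_q\asymp\sqrt{\log D/S}$ if and only if $\log S=O(\kappa\log D)$, and $\cE_q\asymp1/\sqrt S$ if and only if $\log S=\Omega(\kappa\log^2D)$.
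\end{corollary}
\begin{proof}
The two conditions are equivalent to $1+\Lambda\asymp\log D$ and to $\Lambda=O(1)$, respectively.
\end{proof}

\paragraph{Query complexity.}
Let $\kappa=1$, $D\ge D_0$, and $\exp(-D^{c'})\le\varepsilon\le c'$ for a small universal $c'$. The least number $S$ of queries that achieves error $\varepsilon$ lies between $c\varepsilon^{-2}$ and $C\varepsilon^{-2}\log D$. In this range $\log(SD)\asymp\log(D/\varepsilon)$, so
\[
S\asymp\frac1{\varepsilon^2}\Bigl(1+\frac{\log^2D}{\log(D/\varepsilon)}\Bigr).
\]

\paragraph{Bounded support and convexity.}
In the range of Theorem~\ref{thm:main}, the ratio $\cE_q/\cE_1$ lies between two positive universal constants. For losses with bounded Hessian, tuning $q$ can therefore change the worst-case error in $\bar H(f)$ by at most a constant factor. Convexity does not help either. Adding $|x|^2$ to a hard instance gives a loss with $I\preceq\nabla^2f\preceq3I$ that is equally hard.

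\section{Conclusion}

We have determined the minimax operator-norm error for the expected Hessian in Price-type identities. At polynomial budgets, the rate $\sqrt{\log D/S}$ in \cite{source} cannot be improved by any algorithm. At superpolynomial budgets and fixed condition number it can, by the amount given in Theorem~\ref{thm:main}. Since the gain requires so many queries, the improved estimator serves to show that the lower bound is sharp, and we do not propose it for practical use. We have not optimized the exponent $c$ or the threshold $D_0$. The error for larger budgets, and for an individual anisotropic $\Sigma$ in place of the worst one with a given condition number, is not determined here.

\appendix

\section{Proof of the Facts about Escort Laws}\label{app:facts}

\begin{proof}[Proof of Lemma~\ref{lem:facts}]
We give the computations for $q<1$. The Gaussian case follows by the same steps.

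(a) The first claim follows from rotation invariance, and $\E\cos t\ge1-\E t^2/2=1/2$. Integrating out the other coordinates, $y$ has density
\[
\frac{\Gamma(\rho/2)}{\Gamma((\rho-d)/2)\,(\pi\rho)^{d/2}}\,\bigl(1-|y|^2/\rho\bigr)_+^{(\rho-d)/2-1}.
\]
Hence $|y|^2/\rho\sim\mathrm{Beta}(d/2,(\rho-d)/2)$ and $\Var(|y|^2)=2d(\rho-d)/(\rho+2)\le2d$. Since $\Gamma(a)/\Gamma(a-b)\le a^b$ for $0\le b<a$, the density is at most $(2\pi)^{-d/2}$. The ball $\{|y|^2\le d/16\}$ has volume at most $(2\pi e/16)^{d/2}$, so its probability is at most $(e/16)^{d/2}\le2^{-d}$.

(b) Direct differentiation gives
\[
\sum_j\partial_j\bigl[(\rho\delta_{ij}-z_iz_j)\,\nu\bigr]=-\bigl(D+1+2(m+1)\bigr)z_i\,\nu=-(\rho-1)z_i\,\nu .
\]
Integrate by parts, using that $\nu$ vanishes on the boundary of its support.

(c) Let $\mathcal L=\tr(\tau\nabla^2)-z\cdot\nabla$. Up to scaling, this is the classical operator of orthogonal polynomials on the ball \cite{dx}. The same integration by parts gives $-\E[u\,\mathcal L\varphi]=\E[\nabla u^\top\tau\nabla\varphi]$ for polynomials $\varphi$. Thus $\mathcal L$ is symmetric on polynomials. It does not raise degrees, and it multiplies a leading homogeneous part of degree $j$ by $-\lambda_j$, where $\lambda_j=j+j(j-1)/(\rho-1)\ge j$. It therefore acts as $-\lambda_j$ on the range of $P_j-P_{j-1}$. As $0\preceq\tau\preceq2I$ on the support, Bessel's inequality for the form $\E[\nabla u^\top\tau\nabla u]$ gives
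\[
\sum_{j\ge1}\lambda_j\,\E\bigl((P_j-P_{j-1})u\bigr)^2\le2\,\E|\nabla u|^2 .
\]
The claim follows because polynomials are dense in $L^2(\nu)$.

(d) This inequality holds for every log-concave probability measure \cite[Theorem~7]{cw}, and $\nu$ is log-concave.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{The second estimator}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
The Jacobian of $g$ is $HV^{1/2}$, which has operator norm at most $\sqrt\kappa$. By Lemma~\ref{lem:facts}(b), $\E[gz^\top]=\E[HV^{1/2}\tau]$. Multiplying on the right by $(1-\rho^{-1})V^{-1/2}$ gives
\[
(1-\rho^{-1})\,\E[gz^\top]V^{-1/2}=\E H-\rho^{-1}\E[HV^{1/2}zz^\top]V^{-1/2},
\]
so $\E G=\E H=\bar H(f)$.

Let $\|A\|_F=1$ and $B=AV^{-1/2}$, so that $\E|Bz|^2=\|B\|_F^2\le1$. Then
\[
\langle A,G\rangle=(1-\rho^{-1})\,g\cdot Bz+\rho^{-1}(HV^{1/2}z)\cdot Bz .
\]
The second term is absent if $q=1$. Otherwise $|z|^2\le\rho$, so its second moment is at most $\kappa/\rho\le\kappa/k$. In the first term, $g\cdot Bz$ differs from $u=(g-\E g)\cdot Bz$ by a linear function, and
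\[
\nabla u=B^\top(g-\E g)+V^{1/2}HBz .
\]
Lemma~\ref{lem:facts}(c) with $k=0$, applied to each coordinate of $B^\top g$, gives $\E|B^\top(g-\E g)|^2\le2\kappa$. Hence $\E|\nabla u|^2\le6\kappa$. Applying Lemma~\ref{lem:facts}(c) to $u$ completes the proof.
\end{proof}

\subsection{Averages of random matrices}

Consider positive semidefinite operators $\cK$ on the space of symmetric $D\times D$ matrices. A random matrix $Y$ has the second-moment operator $\cK(Y)=\E[Y\otimes Y]$, defined by $\langle A,\cK(Y)A\rangle=\E\langle A,Y\rangle^2$. Put
\[
\sigma^2(\cK)=\sup_{|v|=1}\sum_{j=1}^D\bigl\langle\sym(ve_j^\top),\,\cK\sym(ve_j^\top)\bigr\rangle .
\]
This functional is monotone, subadditive, and positively homogeneous. It satisfies $\sigma^2(\Id)\le D$ and $\sigma^2(\cK(Y))=\|\E Y^2\|_\op$. By \cite[Theorem~1.5 and Proposition~1.3]{fock}, a centered Gaussian symmetric matrix $X$ with covariance operator $\cK$ satisfies
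\begin{equation}\label{eq:nck}
\E\|X\|_\op\le2\sigma(\cK)+6\min\bigl\{\sigma(\cK),\|\cK\|^{1/2}\bigr\}\sqrt{\log D}.
\end{equation}

\begin{lemma}\label{lem:avg}
Let $D\ge3$, let $\bar Y$ be the average of $n$ independent copies of a symmetric random matrix $Y$, and let $\cK=\cK(Y)$. If $\|Y\|_\op\le1$, then $\E\|\bar Y-\E Y\|_\op\le C\sqrt{\log D/n}$. In general,
\[
\E\|\bar Y-\E Y\|_\op\le\frac{C}{\sqrt n}\Bigl(\sigma^2(\cK)+\|\cK\|\log D+D\sqrt{\E\|Y\|_F^4/n}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
By Gaussian symmetrization \cite[Lemma~6.3 and (4.8)]{lt}, the left-hand side is at most $\sqrt{2\pi/n}\;\E\|X\|_\op$, where $X=n^{-1/2}\sum_s\gamma_sY_s$ and the $\gamma_s$ are independent standard normal variables. Given the $Y_s$, the matrix $X$ is Gaussian with covariance $\widehat\cK=n^{-1}\sum_sY_s\otimes Y_s$, so \eqref{eq:nck} applies. If $\|Y\|_\op\le1$, then $\sigma(\widehat\cK)\le1$. In general, $\widehat\cK\preceq\cK+\|\widehat\cK-\cK\|\,\Id$, and a variance computation in the Hilbert--Schmidt norm gives $\E\|\widehat\cK-\cK\|\le(\E\|Y\|_F^4/n)^{1/2}$. Jensen's inequality finishes the proof.
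\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $k=\lfloor\log S/(C_2\log D)\rfloor\le D$, where $C_2$ is a large universal constant fixed below. If $k<\kappa$, then $\Lambda\ge\log D/(1+2C_2)$, and by Lemma~\ref{lem:avg} it suffices to average $H$ over $S$ samples from $\nu$. Assume from now on that $k\ge\kappa$, and put $\delta=\kappa/k$. Then $\delta\log D\le C\Lambda$ and $S\ge D^{C_2k}$.

\medskip\noindent\textbf{Definition.}
Let $\varphi_1,\dots,\varphi_J$ be an orthonormal basis of the mean-zero polynomials of degree at most $k$ in $L^2(\nu)$, so that $J\le(D+1)^k$. With $G_i=\E[G\varphi_i]$, we have $P_kG=\bar H(f)+\sum_iG_i\varphi_i$. Let $\cQ=\cK(H)$, and note that $\sigma^2(\cQ)\le1$.

Query $f$ at $0$ and at the points $V^{1/2}z$, for $z$ in two independent samples from $\nu$ of size $n=\lfloor(S-1)/2\rfloor$ each. From the first sample, form the empirical averages $\widehat G_i$ of $G\varphi_i$ and $\widehat\cQ$ of $H\otimes H$. Let $\cB$ be the spectral projection of $\widehat\cQ$ onto eigenvalues greater than $\delta$. The output $\widehat H$ is the average over the second sample of
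\[
Y=(\Id-\cB)H+\cB\Bigl(G-\sum_i\widehat G_i\varphi_i\Bigr).
\]

\noindent\textbf{Second moments.}
Condition on the first sample. Then $\E Y=\bar H(f)$. The deviation of an average from its mean is unchanged if we replace $Y$ by
\[
Y^\circ=Y-\cB\bar H(f)=(\Id-\cB)H+\cB(G-P_kG)+\cB\sum_i(G_i-\widehat G_i)\varphi_i .
\]
Let $\Delta=\|\widehat\cQ-\cQ\|+\sum_i\|\widehat G_i-G_i\|_F^2$. The second-moment operators of the three terms are at most $(\Id-\cB)\widehat\cQ+\Delta\,\Id$, $\ C\delta\cB$ (by Lemma~\ref{lem:G}), and $\Delta\,\Id$, respectively. Therefore
\[
\cK(Y^\circ)\preceq C\bigl[(\Id-\cB)\widehat\cQ+\delta\cB+\Delta\,\Id\bigr].
\]
The operator $(\Id-\cB)\widehat\cQ+\delta\cB$ is $\widehat\cQ$ with its eigenvalues capped at $\delta$. It is bounded both by $\delta\,\Id$ and by $\widehat\cQ\preceq\cQ+\Delta\,\Id$. Hence
\begin{equation}\label{eq:both}
\|\cK(Y^\circ)\|\le C(\delta+\Delta),\qquad \sigma^2(\cK(Y^\circ))\le C(1+D\Delta).
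\end{equation}

\noindent\textbf{Error from the first sample.}
The support is convex, so $|g|\le\sqrt\kappa\,|z|$ and $\|G\|_F\le\sqrt\kappa\,|z|^2$ on it. Also $\kappa\le k\le D$ and $\|H\|_F^2\le D$. By Lemma~\ref{lem:facts}(d) and Cauchy--Schwarz, the polynomials $\varphi_i$, $|z|^2$, and $|z|^2\varphi_i$ have $L^4$ norms at most $D^{Ck}$. Thus $\E\|\widehat G_i-G_i\|_F^2\le D^{Ck}/n$, $\ \E\|\widehat G_i\|_F^4\le D^{Ck}$, and $\E\|\widehat\cQ-\cQ\|\le D/\sqrt n$. Taking expectations over both samples, we obtain
\[
\E\Delta+\sqrt{\E\|Y^\circ\|_F^4/n}\le D^{C_1k}/\sqrt n
\]
with a universal $C_1$ that does not depend on $C_2$. Choose $C_2$ so that $S\ge D^{C_2k}$ makes the right-hand side at most $1/D$. Apply Lemma~\ref{lem:avg} conditionally, insert \eqref{eq:both}, and average over the first sample by Jensen's inequality. This gives
\[
\E\|\widehat H-\bar H(f)\|_\op\le C\sqrt{(1+\delta\log D)/S}\le C\sqrt{(1+\Lambda)/S}.\qedhere
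\]
\end{proof}

\section{Proof of the Logarithmic Lower Bound}\label{app:log}

In this appendix and the next, $\psi:\R\to[0,1]$ is a fixed $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Higher derivatives are measured in the operator norm of multilinear forms.

\subsection{Interpolation with derivatives}

\begin{proof}[Proof of Lemma~\ref{lem:jets}]
Let $A$ be the orthogonal projection onto the span of $\Phi(u_1),\dots,\Phi(u_S)$, so that $\|A\|_F^2\le S$. On the $L$-fold tensor product, define
\[
\cN=\sum_{i=1}^L I^{\otimes(i-1)}\otimes(I-A)\otimes I^{\otimes(L-i)} .
\]
This is a sum of commuting projections, and it counts the factors that lie in the kernel of $A$. On the unit sphere $|\Phi|=1$, and hence
\begin{equation}\label{eq:count}
\Psi^\top\cN\Psi/L=1-\Phi^\top A\Phi .
\end{equation}

Let $U$ be the span of all partial derivatives of $\Psi$ of orders $0,\dots,\ell$ at the points $u_s$, taken in $\R^{d+1}$. Then $\dim U\le S(d+2)^\ell$. By the Leibniz rule, each such derivative is a sum of product vectors in which at least $L-\ell$ factors equal $\Phi(u_s)$. These factors are annihilated by $I-A$. Splitting the other factors along $A$ and $I-A$ shows that the product vector lies in the sum of the eigenspaces of $\cN$ with eigenvalues $0,\dots,\ell$. That sum is a linear subspace, so it contains all of $U$.

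Let $\Pi$ be the orthogonal projection onto $U$, and put $B=\Pi\cN\Pi/L$. Then $\|B\|_\op\le\ell/L$, and
\[
\|B\|_F^2\le S(d+2)^\ell\ell^2/L^2\le S/L .
\]
Since $\Pi$ fixes the derivatives that span $U$, the polynomials $\Psi^\top B\Psi$ and $\Psi^\top\cN\Psi/L$ have the same derivatives of orders $0,\dots,\ell$ at each $u_s$. Restricting to the sphere and using \eqref{eq:count} proves the lemma.
\end{proof}

\subsection{The hard distribution}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Fix $r$ and let $D$ be large. All $o(1)$ terms refer to $D\to\infty$ and are uniform in $q$, $\kappa$, and $S$. We may assume that $S\ge4\log D$. Indeed, at $S=\lceil4\log D\rceil$ the claimed bound is of constant order, and it then holds for all smaller budgets.

\medskip\noindent\textbf{Parameters.}
Set
\[
d=\lfloor D^{1/(18r+51)}\rfloor,\qquad N=d^{6r+16},\qquad n=\lceil\sqrt D\rceil,\qquad L=(r+1)^2(d+2)^{r+1},
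\]
\[
k=\Bigl\lceil\frac{6\log(SD)}{\log d}\Bigr\rceil,\qquad
\alpha=\min\{1,\sqrt{\kappa/k}\},\qquad \varepsilon=\alpha/\sqrt S .
\]
Choose the exponent $c$ so that $\log S\le d^{1/4}$. For large $D$ we then have
\begin{equation}\label{eq:params}
k\le d^{1/3},\qquad kL\le d^{r+2},\qquad n(1+Nd)\le D,\qquad
\max\{d^{-k/2},\,(N+1)2^{-d}\}\le(SD)^{-3}.
\end{equation}
Moreover $k\le C(1+\log S/\log D)$, so $\varepsilon^2\log D\ge c\Lambda/S$. It suffices to prove a lower bound of $c\,\varepsilon\sqrt{\log D}$.

Among the coordinates of $z$, select $n$ disjoint groups $(t_j,y_j)$ with $t_j\in\R$ and $y_j\in(\R^d)^N$. Let $V$ be diagonal, with entry $\kappa$ on the coordinates of the $y_j$ and entry $1$ elsewhere.

\medskip\noindent\textbf{The random loss.}
For $a\in\R^d$, let $u(a)=(a,1)/\sqrt{1+|a|^2}$, a unit vector in $\R^{d+1}$. The Jacobian of $u$ has norm at most $(1+|a|^2)^{-1/2}$, and its second and third derivatives are bounded by a universal constant. For $y=(y^1,\dots,y^N)\in(\R^d)^N$, define
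\[
h(y)=\theta+\frac{\alpha}{\sqrt N}\sum_{b=1}^N\zeta_b(u(y^b)),
\qquad
\zeta_b=\Phi^\top X_b\Phi+L^{-1/2}\,\Psi^\top X_b'\Psi ,
\]
where $\theta/\varepsilon$ and all entries of the matrices $X_b,X_b'$ are independent standard normal variables. Put
\[
\chi=1-\psi\Bigl(\frac{|\nabla h|^2}{256\kappa}-1\Bigr),\qquad w=\chi\sin h .
\]
Take $n$ independent copies $(\theta_j,h_j,\chi_j,w_j)$ of this construction and set
\[
f(x)=-c_0\sum_{j=1}^n\cos(t_j)\,w_j(y_j),\qquad z=V^{-1/2}x,
\]
where $c_0>0$ is a small universal constant. This function is $C^\infty$.

\medskip\noindent\textbf{Step 1: the Hessian is bounded with probability $1-o(1)$.}
Let $P$ be a homogeneous polynomial of degree $\ell$ on $\R^{d+1}$, and let $\|P\|_\infty$ be the maximum of $|P|$ on the unit sphere. By Banach's theorem \cite{banach}, the symmetric multilinear form of $P$ has norm $\|P\|_\infty$. Hence $\|\nabla^iP\|\le\ell^i\|P\|_\infty$ on the unit ball. In particular, $\|P\|_\infty$ is at most twice the maximum of $|P|$ over a $1/(2\ell)$-net of the sphere, and there is such a net with at most $(5\ell)^{d+1}$ points.

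The $2nN\le2D$ polynomials $\Phi^\top X_b\Phi$ and $\Psi^\top X_b'\Psi$ in our construction have degree at most $2kL$, and their values on the sphere are standard normal. All of them therefore satisfy $\|P\|_\infty\le2d$, except with probability at most
\[
4D\,(10kL)^{d+1}e^{-d^2/2}=o(1).
\]
On this event, the second and third derivatives of each $\zeta_b\circ u$ are at most $Cd(kL)^3\le Cd^{3r+7}$. For a sum of functions of disjoint blocks of variables, the norm of a derivative of order two or three is at most the maximum of the norms over the blocks, by Cauchy--Schwarz. Since $\sqrt N=d^{3r+8}$, every copy of $h$ satisfies
\[
\|\nabla^2h\|\le1,\qquad\|\nabla^3h\|\le1\qquad\text{everywhere.}
\]
On the support of $\chi$ we have $|\nabla h|^2\le512\kappa$. The chain rule then gives $|\nabla\chi|,\|\nabla^2\chi\|\le C$, and so
\[
|w|\le1,\qquad|\nabla w|\le C\sqrt\kappa,\qquad\|\nabla^2w\|\le C\kappa ,
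\]
with universal constants. Passing from $z$ to $x$ multiplies each $y$-derivative by $\kappa^{-1/2}$. The Hessian of $f$ is block diagonal over $j$, so $\sup_{\R^D}\|\nabla^2f\|_\op\le1$ if $c_0$ is small enough.

\medskip\noindent\textbf{Step 2: the diagonal of $\bar H(f)$ encodes the $\theta_j$.}
The diagonal entry of $\bar H(f)$ at the coordinate $t_j$ is $c_0T_j$, where $T_j=\E_\nu[\cos(t_j)\,\chi_j\sin h_j]$. We drop the index $j$ and compare $T$ with $T^\circ=\E_\nu[\cos(t)\sin h]$.

On the sphere, $\zeta_b$ has covariance $\langle u,u'\rangle^{2k}+L^{-1}\langle u,u'\rangle^{2kL}$. Its tangential gradient at a fixed point is therefore $N(0,4kI_d)$. Fix $y$ with $|y^b|^2\ge d/16$ for all $b$. Then
\[
|\nabla h(y)|^2\le\frac{\alpha^2}{N}\cdot\frac{16}{d}\cdot4k\,W\le64\kappa\,\frac{W}{Nd},
\]
where $W$ is chi-squared with $Nd$ degrees of freedom. Chernoff's bound gives $\Pr(W>4Nd)\le(4e^{-3})^{Nd/2}\le2^{-d}$. By Lemma~\ref{lem:facts}(a), the probability over both $y$ and $h$ that $\chi(y)\ne1$ is thus at most $(N+1)2^{-d}$. By \eqref{eq:params},
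\begin{equation}\label{eq:cutoff}
\E|T-T^\circ|\le(SD)^{-3}.
\end{equation}

For every $y$, the variable $h(y)-\theta$ is centered Gaussian with the same variance $v=\alpha^2(1+1/L)\le2$. Hence
\[
\E[T^\circ\mid\theta]=\lambda\sin\theta,\qquad\lambda:=e^{-v/2}\,\E_\nu\cos t\ge\frac1{2e}.
\]
For jointly Gaussian $Z,Z'$, we have $|\Cov(\sin Z,\sin Z')|\le|\Cov(Z,Z')|$. This follows by integrating Price's theorem in the covariance of $Z$ and $Z'$. Consequently
\[
\Var(T^\circ\mid\theta)\le2\,\E\langle u(a),u(a')\rangle^{2k},
\]
where $a,a'$ are independent copies of the block $y^1$. If $|a|^2,|a'|^2\ge d/16$, then $|\langle u(a),u(a')\rangle|\le|\xi|+16/d$, where $\xi=\langle a/|a|,a'/|a'|\rangle$. The two directions are independent and uniform, so $\E\xi^{2k}\le(2k/d)^k$. For large $D$, \eqref{eq:params} gives $\sqrt{2k/d}+16/d\le d^{-1/4}$. Minkowski's inequality now yields
\[
\Var(T^\circ\mid\theta)\le2\bigl(d^{-k/2}+2^{1-d}\bigr)\le4(SD)^{-3}.
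\]
Together with \eqref{eq:cutoff}, this shows that $\E\max_j|T_j-\lambda\sin\theta_j|\le3n(SD)^{-3/2}$. This is $o(\varepsilon)$ because $\varepsilon\ge(kS)^{-1/2}$. Also $\Pr(\max_j|\theta_j|>1)\le2ne^{-S/2}=o(1)$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:encode}
\max_j|\theta_j|\le1,\qquad\max_j|T_j-\lambda\sin\theta_j|\le\varepsilon .
\end{equation}

\medskip\noindent\textbf{Step 3: the queries do not determine the $\theta_j$.}
Fix the internal randomness of the algorithm, and extend it arbitrarily to answers that no admissible loss could produce. At each query, we reveal the derivatives of orders $0,\dots,r+1$ of every $h_j$ at the corresponding point $y_j$. These determine the answer to a query of order $r$ to $f$.

The data revealed about group $j$ are linear functionals of its standard Gaussian vector $Z_j=(\theta/\varepsilon,(X_b)_b,(X_b')_b)$, and the functionals are determined by the earlier data. We use the standard description of adaptive Gaussian observations (see \cite{tww}), which follows by induction on the number of queries. Given all the data, the $Z_j$ are independent and Gaussian. The covariance of $Z_j$ is the orthogonal projection onto the common kernel $K_j$ of the functionals observed in group $j$.

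Fix a group and its $S$ query points $y_{(1)},\dots,y_{(S)}$. For each $b$, apply Lemma~\ref{lem:jets} with $\ell=r+1$ to the points $u(y_{(s)}^b)$, obtaining $A_b$ and $B_b$. Consider the vector
\[
Z^*=\Bigl(1,\ \bigl(-(NS)^{-1/2}A_b\bigr)_b,\ \bigl(-(NS)^{-1/2}L^{1/2}B_b\bigr)_b\Bigr),
\qquad |Z^*|^2\le3 .
\]
Adding $Z^*$ to $Z_j$ changes $h(y)$ by
\[
\frac{\varepsilon}{N}\sum_{b=1}^N\bigl(1-\Phi^\top A_b\Phi-\Psi^\top B_b\Psi\bigr)(u(y^b)).
\]
All derivatives of this function of orders $0,\dots,r+1$ vanish at the query points, so $Z^*\in K_j$. The projection of the first basis vector onto $K_j$ therefore has squared length at least $1/|Z^*|^2\ge1/3$. We conclude that, given the data, the $\theta_j$ are independent Gaussians with variances at least $\varepsilon^2/3$.

An interval of given length has the largest Gaussian probability when it is centered at the mean. Hence any estimates $\widehat\theta_j$ computed from the data satisfy
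\begin{equation}\label{eq:hidden}
\Pr\Bigl(\max_j|\widehat\theta_j-\theta_j|\le\varepsilon\sqrt{\tfrac13\log n}\Bigr)
\le\Pr\bigl(|N(0,1)|\le\sqrt{\log n}\bigr)^n
\le\Bigl(1-\frac{c}{\sqrt{n\log n}}\Bigr)^n=o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
Let $c_0\widehat T_j$ be the diagonal entry of the output $\widehat H$ at $t_j$, and let $\widehat\theta_j\in[-1,1]$ minimize $|\widehat T_j-\lambda\sin\widehat\theta_j|$. On the events of Step~1 and \eqref{eq:encode},
\[
\lambda\cos(1)\,|\widehat\theta_j-\theta_j|\le2\,|\widehat T_j-\lambda\sin\theta_j|
\le\frac2{c_0}\|\widehat H-\bar H(f)\|_\op+2\varepsilon .
\]
Combine this with \eqref{eq:hidden}. With probability $1-o(1)$ over $f$ and the randomness of the algorithm, we have both $\sup_{\R^D}\|\nabla^2f\|_\op\le1$ and $\|\widehat H-\bar H(f)\|_\op\ge c\,\varepsilon\sqrt{\log D}$. Averaging over the realizations of $f$ that satisfy the Hessian bound, one of them has expected error at least $\frac c2\,\varepsilon\sqrt{\log D}$.
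\end{proof}

\section{Proof of the Dimension-Free Lower Bound}\label{app:floor}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $d\ge d_0$ for a large universal $d_0$, and let $u$ be uniform on the unit sphere of $\R^d$.

\medskip\noindent\textbf{Disjoint bumps on the sphere.}
The coordinate $u_1$ has density proportional to $(1-s^2)^{(d-3)/2}$. Thus $\xi=d(u_1-\frac12)$ has a log-concave density, whose value at $0$ is $\pi_d\asymp d^{-1/2}(3/4)^{d/2}$. Its logarithmic derivative at $0$ is $-\frac23(1-3/d)\in[-\frac23,-\frac12]$, and on $[0,1]$ the density is at least $c\pi_d$. Let $\omega(s)=1/(1+e^{-s})\le\min\{1,e^s\}$. Bounding the log-density by its tangent at $0$, we obtain
\[
\E\,\omega(\xi)\le5\pi_d,\qquad\Pr(\xi\ge0)\ge c\pi_d .
\]
Take $M=\lfloor1/(40\pi_d)\rfloor$ unit vectors $a_i$, and define
\[
\omega_i(u)=\omega\bigl(d(\langle a_i,u\rangle-\tfrac12)\bigr),\qquad
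b_i=\psi\Bigl(8\Bigl(\omega_i-\sum_{j\ne i}\omega_j\Bigr)-1\Bigr).
\]
We have $b_i=1$ whenever $\omega_i\ge1/2$ and $\sum_{j\ne i}\omega_j\le1/4$. For fixed $u$ and independent uniform $a_i$, these two events are independent. The first has probability at least $c\pi_d$, and the second has probability at least $1/2$ by Markov's inequality. We can therefore fix the $a_i$ so that $\sum_i\E\,b_i(u)\ge c_1$ for a universal $c_1>0$.

The closed support of $b_i$ lies in $\{\omega_i\ge\frac18+\sum_{j\ne i}\omega_j\}$, and these sets are pairwise disjoint. On the $i$th set, $\langle a_i,u\rangle\ge1/4$ and $\sum_j\omega_j\le2$. Since $|\omega'|,|\omega''|\le\omega$, the first two derivatives of $b_i$ are at most $Cd$ and $Cd^2$. Finally, $b_i\le8\omega_i$, so $\E\,b_i\le40\pi_d$.

Now let $d$ be the least integer $d\ge d_0$ with $40S\pi_d\le c_1/2$. Then $M\le CS$ and $d\le C\log(2S)$, so $1+d^2\le D$ under the hypotheses.

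\medskip\noindent\textbf{The random loss.}
Let $\eta(s)=\psi(4s-1)$ and, for $y\in\R^d$,
\[
\beta_i(y)=d^{-1/2}\,\eta\bigl(|y|/\sqrt d\bigr)\,b_i(y/|y|).
\]
These functions are smooth and have disjoint closed supports. They satisfy $|\beta_i|\le d^{-1/2}$, $|\nabla\beta_i|\le C$, and $\|\nabla^2\beta_i\|\le C\sqrt d$. Select a coordinate $t$ and $d$ further disjoint blocks $y^1,\dots,y^d\in\R^d$ of coordinates. With independent uniform signs $\epsilon_{li}$, set
\[
f=c_0\sin(t)\,w,\qquad w=d^{-1/2}\sum_{l=1}^d\sum_{i=1}^M\epsilon_{li}\,\beta_i(y^l).
\]
Then $|w|\le1$ and $|\nabla w|,\|\nabla^2w\|\le C$. For a small universal $c_0$, we have $\sup_{\R^D}\|\nabla^2f\|_\op\le1$ for every choice of signs.

\medskip\noindent\textbf{One row of the target.}
In the row of $\bar H(f)$ indexed by $t$, the block indexed by $y^l$ is
\[
c_0\,d^{-1/2}\sum_i\epsilon_{li}v_i,\qquad v_i=\E_\nu[\cos(t)\,\nabla\beta_i(y^1)].
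\]
Integration by parts on the sphere shows that the tangential gradient of $b_i$ has mean $(d-1)\,\E[u\,b_i(u)]$. By Lemma~\ref{lem:facts}(a), with $s=|y^1|/\sqrt d$,
\[
v_i=\lambda\,\E[u\,b_i(u)],\qquad
\lambda=\E_\nu\Bigl[\cos(t)\Bigl(\frac{\eta'(s)}d+\frac{d-1}{d}\,\frac{\eta(s)}s\Bigr)\Bigr].
\]
The function $\eta(s)/s$ is bounded and continuous, and it equals $1$ at $s=1$. Since $\E s^2=1$, $\Var(s^2)\le2/d$, and $\E\cos t\ge1/2$, we have $\lambda\ge1/4$ when $d_0$ is large, uniformly in $q$ and $D$. Therefore $|v_i|\ge\langle a_i,v_i\rangle\ge\E\,b_i/16$.

\medskip\noindent\textbf{Conclusion.}
All derivatives of $f$ at a point depend on at most one sign in each block, and we reveal those signs. After $S$ queries, the remaining signs are conditionally independent and uniform. In block $l$, the set $I_l$ of unrevealed indices satisfies
\[
\sum_{i\in I_l}|v_i|\ge\frac{c_1-40S\pi_d}{16}\ge\frac{c_1}{32},
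\qquad\text{and hence}\qquad
\sum_{i\in I_l}|v_i|^2\ge\frac cM\ge\frac{c'}S .
\]
Let $\Xi$ be the contribution of the unrevealed signs to the $y$-blocks of the row. Given the data, $\Xi$ is symmetric and $\E|\Xi|^2\ge c/S$. For every fixed vector $a$, symmetry and the Kahane--Khintchine inequality \cite{lt} give
\[
\E|\Xi-a|\ge\E|\Xi|\ge c\,(\E|\Xi|^2)^{1/2}\ge c'/\sqrt S .
\]
The operator norm dominates the Euclidean norm of a row. The error averaged over the signs is thus at least $c'/\sqrt S$, and the same bound holds for some fixed choice of signs.
\end{proof}

\end{document}
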